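# Convergence of Stochastic Gradient Descent with MCMC Estimators to Excited States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In variational Monte Carlo, the gradient estimator vanishes at every eigenstate of the Hamiltonian. We ask which eigenstates attract stochastic gradient descent with Markov chain samples (MCMC-SGD), and answer the question for eigenstates without zeros on a finite state space. Autocorrelation alone can make an excited state attracting, even with a chain in equilibrium and arbitrarily small stepsizes. For any Hamiltonian, any reversible chain and any sample size $n\ge2$, an intermediate excited state is linearly stable for some fully expressive real ansatz exactly when its index is even and the chain does not commute with the Hamiltonian. Such traps are excluded once $n\gamma>1+\frac12(\kappa^{1/2}+\kappa^{-1/2})$, where $\gamma$ is the spectral gap and $\kappa$ is the condition number of the Fisher matrix. The factor $\frac12$ is optimal, and the order $\sqrt\kappa$ is necessary for generic Hamiltonians. For a table of log-amplitudes on $s$ spins, sampled by Glauber dynamics with gap $1/s$, traps can persist up to $n$ of order $2^{s/2}$.

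## 1 Introduction

Variational Monte Carlo (VMC), entropy-regularized reinforcement learning and variational inference all lead to the problem

$$\min_{\theta\in\mathbb R^d}\ \mathcal L(\theta)=\mathbb E_{x\sim\pi_\theta}[f_\theta(x)],\qquad \pi_\theta\propto e^{\phi_\theta},\qquad \mathbb E_{\pi_\theta}[\nabla_\theta f_\theta]=0. \tag{1.1}$$

Its gradient is $g(\theta)=\operatorname{Cov}_{\pi_\theta}(f_\theta,\nabla_\theta\phi_\theta)$. MCMC-SGD replaces this by the sample covariance along $n$ steps of a Markov chain.

Li, Chen, Chen and Wen [1] analyze this algorithm with a sample size that grows with the accuracy. Their second-order theorem ends in an alternative: the output is an approximate second-order stationary point, or a point where $f_\theta$ has small variance. In VMC every eigenstate has zero variance, so the alternative does not separate the ground state from the excited states. We ask *which zero-variance points attract MCMC-SGD when $n$ is fixed.*

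First-order convergence theorems for VMC [2, 3] do not distinguish between eigenstates either. Webber and Lindsey [4] obtain local rates for exact gradients and quantify the decay of the variance near an eigenstate. Saddle avoidance theorems, from Pemantle [5] to the recent work of Qiu et al. [6] that allows vanishing noise, exclude convergence to unstable zeros of the mean update. For a biased estimator, a strict saddle need not be such a zero. Known failures have other causes: large stepsizes [7], zeros of the wavefunction [8], or poorly sampled modes [9]. Closest in spirit to the effect found here is Baird's instability of off-policy temporal-difference learning [10]. Goldshlager, Hu and Lin [11] meet a related obstruction for subsampled natural gradients, where the sampling inserts an operator between the Jacobian and the residual.

Our contributions are the following.

1. **Local convergence and a sharp sample size.** Near a zero-variance point, MCMC-SGD is governed by a product of three self-adjoint operators, which come from the ansatz, the sampler and the objective (Theorem 1). We find the optimal stability criterion in terms of their condition numbers (Theorem 2). It gives exact linear convergence to the ground state with fixed $n$.

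2. **A parity law for excited states.** With a fully expressive real ansatz, excited states of odd index are always unstable. Every intermediate state of even index becomes attracting after a linear change of parameters, unless the chain commutes with the Hamiltonian (Theorem 3). Under a nondegeneracy condition, the smallest Fisher condition number that achieves this is $\Theta(n^2)$, also for an ansatz that is not fully expressive (Theorem 4).

3. **Traps for a prescribed ansatz.** Apart from a boundary case, we determine which pairs of an expressive ansatz and a sampler admit an attracting excited state (Theorem 5). For a table of log-amplitudes on $N$ states, the worst-case sample size that excludes traps is $\sqrt N$, up to a mixing-time factor (Corollary 2).

Section 2 sets up the problem. Section 3 proves the stability results, and Section 4 constructs the attracting saddle points.

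## 2 SGD with MCMC estimators near zero-variance points

Let $\mathcal X$ have $N\ge3$ points. Fix $\theta^*$ and write $\pi=\pi_{\theta^*}$. Let $V$ be the space of real functions with $\pi$-mean zero, with inner product $\langle a,b\rangle=\mathbb E_\pi[ab]$. Denote by $u(\theta)$ and $\tilde f_\theta$ the $\pi$-centered versions of $\phi_\theta-\phi_{\theta^*}$ and $f_\theta$. Thus $\pi_\theta\propto\pi e^{u(\theta)}$.

**Assumption 1.**

1. The map $u$ is $C^1$ near $\theta^*$, and $J=Du(\theta^*):\mathbb R^d\to V$ is injective or surjective.
2. There is an invertible self-adjoint operator $L$ on $V$ such that $\tilde f_\theta=Lu(\theta)+o(\|u(\theta)\|)$ as $\theta\to\theta^*$.

In particular $f_{\theta^*}$ has zero variance, and the Hessian of $\mathcal L$ at $\theta^*$ is $J^*LJ$. Let $j$ be the number of negative eigenvalues of $L$, and put

$$W=\operatorname{ran}J,\qquad G=JJ^*.$$

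We write $\Pi_W$ for the orthogonal projection onto $W$, and call the ansatz *expressive* if $W=V$. The nonzero eigenvalues of $G$ are those of the Fisher matrix $J^*J$. The ratio of the largest to the smallest of them is the *Fisher condition number* $\kappa$.

Every positive semidefinite $G'$ with range $W$ is obtained by an invertible linear change of parameters $\theta=Y\vartheta$. Indeed, take $Y=I$ on $\ker J$ and $Y=(J^+G'J^{+*})^{1/2}$ on $(\ker J)^\perp$, where $J^+$ is the pseudoinverse. Such a change preserves the representable states and the index of the Hessian.

### 2.1 Applications

**Variational Monte Carlo.** Let $\mathcal H$ be a real symmetric matrix with a simple eigenvalue $E$, whose normalized eigenvector $\psi$ has no zero entry. For a real ansatz with $\Psi_{\theta^*}\propto\psi$, we have $\pi_\theta\propto\Psi_\theta^2$ and $f_\theta=\mathcal H\Psi_\theta/\Psi_\theta$. Locally $\Psi_\theta\propto\psi e^{u/2}$, so Assumption 1(2) holds with

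$$Lu=\tfrac12\,\psi^{-1}(\mathcal H-E)(\psi u). \tag{2.1}$$

Multiplication by $\psi$ maps $V$ isometrically onto $\psi^\perp$. Hence $\psi$ is the $j$-th excited state, and $j=0$ corresponds to the ground state. Conversely, given $\psi$, every invertible self-adjoint $L$ comes from a Hamiltonian through (2.1).

**Entropy regularization and variational inference.** Here $f_\theta=-r+\beta\log\pi_\theta$ with $\beta>0$. If $\pi\propto e^{r/\beta}$, then Assumption 1(2) holds with $L=\beta I$.

### 2.2 The MCMC gradient estimator

Given samples $S=(x_1,\dots,x_n)$, the algorithm of [1] is, after absorbing a factor $2$ into the stepsize,

$$\hat g(\theta;S)=\frac1n\sum_{i=1}^n\Big(f_\theta(x_i)-\frac1n\sum_{l=1}^nf_\theta(x_l)\Big)\nabla_\theta\phi_\theta(x_i),\qquad \theta_{k+1}=\theta_k-\alpha_k\hat g(\theta_k;S_k).$$

Let $C_S$ be the positive semidefinite operator on $V$ for which $\langle a,C_Sb\rangle$ is the sample covariance of $a$ and $b$. Covariances ignore additive constants, so

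$$\hat g(\theta;S)=Du(\theta)^*C_S\tilde f_\theta. \tag{2.2}$$

**Example.** Take

$$\mathcal H=\begin{pmatrix}16&-16&0\\-16&17&-1\\0&-1&1\end{pmatrix},\qquad \Psi_\theta=(1,e^{\theta},e^{5\theta}).$$

The ground state is at $\theta=0$. We have $f_\theta=\theta(-16,12,4)+O(\theta^2)$ and $g(\theta)=\frac{64}3\theta+O(\theta^2)$.

Draw two consecutive states of the stationary Metropolis chain that proposes a step left or right with probability $\frac12$. At $\theta=0$ each of the two edges is traversed with probability $\frac13$. To first order, they give $\hat g=14\theta$ and $\hat g=-16\theta$. Therefore $\mathbb E\hat g=-\frac23\theta+O(\theta^2)$, and the mean update points away from the ground state.

This bias comes from the correlation between the two sample means, and burn-in does not remove it. The bias bound stated in [1, Theorem 1] vanishes for a stationary start, so it omits this term. We do not use that bound.

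## 3 Stability analysis of MCMC-SGD

### 3.1 Assumptions

**Assumption 2.** Given the past, $S_k$ has law $Q_{\theta_k}$. The law $Q_\theta$ depends only on $\pi_\theta$ and is continuous at $\theta^*$. The operator $A=\mathbb E_{Q_{\theta^*}}[C_S]$ is positive definite.

Assumptions 1 and 2 hold throughout. Continuity is satisfied by Metropolis and Glauber chains, with a fixed burn-in or a stationary start. The next assumption is used only to prove escape.

**Assumption 3.** For all nonzero $a,b\in V$, we have $\langle a,C_Sb\rangle\ne0$ with positive $Q_{\theta^*}$-probability.

**Definition 1.** Let $M=GAL|_W$, an operator on $W$. The point $\theta^*$ is *stable* if all eigenvalues of $M$ have positive real part. It is *unstable* if some eigenvalue has negative real part.

### 3.2 Analysis of the MCMC bias

Let $P$ be a Markov kernel with stationary law $\pi$ and absolute spectral gap $\gamma=1-\|P|_V\|>0$. Put

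$$h_n(z)=\frac1{n^2}\sum_{i,l=1}^nz^{|i-l|}.$$

**Lemma 1.** *Let $S$ consist of $n\ge2$ consecutive states of the chain. Suppose the law $\nu$ of $x_1$ satisfies $|\nu/\pi-1|\le\eta<1$.*

1. *The spectrum of $A$ lies in $[(1-\eta)(1-h_n(1-\gamma)),\,1+\eta]$. In particular $A\succ0$. Also $h_n(1-\gamma)\le2/(n\gamma)$.*
2. *If $P$ is reversible and $\nu=\pi$, then $A=I-h_n(P)$. The function $h_n$ is strictly increasing on $[-1,1]$.*
3. *If $P$ is reversible and $n$ exceeds the diameter of its transition graph, then Assumption 3 holds.*

*Proof.* For $\nu=\pi$ and $a\in V$ with sample mean $\bar a$,

$$\langle a,Aa\rangle=\|a\|^2-\mathbb E\bar a^2,\qquad 0\le\mathbb E\bar a^2=\langle a,h_n(P)a\rangle\le h_n(1-\gamma)\|a\|^2.$$

Starting from $\nu$ multiplies the probability of each path by a factor in $[1-\eta,1+\eta]$, and $C_S\succeq0$. A geometric series bounds $h_n(1-\gamma)$. This proves (1) and the formula in (2).

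The derivative $h_n'(z)=\frac2{n^2}\sum_{k=1}^{n-1}k(n-k)z^{k-1}$ is positive on $[0,1]$. It is positive on $(-1,0)$ because

$$\tfrac{n^2}2(1-z)^3h_n'(z)=(n-1)(1-z^{n+1})-(n+1)z(1-z^{n-1}).$$

For (3), choose two states where $a$ differs. If $b$ agrees on them, a state with another value of $b$ differs from one of the two in both functions. Hence some path with at most $n$ vertices has neither function constant on it. Let $z_0,\dots,z_l$ be a shortest such path. With positive probability $S$ visits exactly these states, by following the path and then oscillating on its last edge.

If $l=1$, the sample covariance is nonzero. If $l\ge2$, minimality forces one function to be constant on $z_1,\dots,z_l$ and the other to be constant on $z_0,\dots,z_{l-1}$. Up to additive constants, they are then nonzero multiples of the indicators of $z_0$ and $z_l$ on the path. These indicators have nonzero sample covariance. ∎

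### 3.3 Local convergence and escape

The next theorem shows that Definition 1 describes the stochastic algorithm. Its proof uses Lyapunov functions in the manner of Khasminskii [12].

**Theorem 1.**

1. *Let $\theta^*$ be stable. There are $\bar\alpha,\mu,C>0$ with the following property. For any deterministic stepsizes $0<\alpha_k\le\bar\alpha$ with $\sum_k\alpha_k=\infty$, with probability at least $1-C\|\theta_0-\theta^*\|$ the iterates converge and*
$$\|\pi_{\theta_k}-\pi\|_1=O\big(e^{-\mu\sum_{i<k}\alpha_i}\big).$$
2. *Let $\theta^*$ be unstable and let Assumption 3 hold. For each sufficiently small constant stepsize, there is a ball around $\theta^*$ that the iterates leave almost surely from every starting point with $\pi_{\theta_0}\ne\pi$.*

*Proof.* Put $y_k=\Pi_Wu(\theta_k)$ and $M_S=GC_SL|_W$. In both cases of Assumption 1(1), $u=\Pi_Wu+o(\|\Pi_Wu\|)$. Let $\tau$ be the exit time from the ball of radius $r$ around $\theta^*$. For $k<\tau$ and $\alpha_k\le1$, (2.2) and the continuity of $Du$ give

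$$\|\hat g(\theta_k;S_k)\|\le C\|y_k\|,\qquad \|y_{k+1}-y_k+\alpha_kM_{S_k}y_k\|\le\omega(r)\alpha_k\|y_k\|, \tag{3.1}$$

where $\omega(r)\to0$ as $r\to0$. We may also assume $\|Q_{\theta_k}-Q_{\theta^*}\|_1\le\omega(r)$.

**Convergence.** Choose an inner product $(\cdot,\cdot)$ on $W$, with norm $|\cdot|$, such that $(y,My)\ge2\mu|y|^2$. For small $r$ and $\bar\alpha$, and $k<\tau$,

$$\mathbb E\big[|y_{k+1}|^2\,\big|\,\theta_k\big]\le\big(1-4\mu\alpha_k+C\omega(r)\alpha_k+C\alpha_k^2\big)|y_k|^2\le(1-\mu\alpha_k)^2|y_k|^2.$$

With $p_k=\prod_{i<k}(1-\mu\alpha_i)$, the sequence $\mathbf 1_{k<\tau}|y_k|/p_k$ is therefore a nonnegative supermartingale. In particular it is almost surely bounded.

Since $\sum_k\alpha_kp_k\le1/\mu$, the expected length of the trajectory up to time $\tau$ is $O(\|\theta_0-\theta^*\|)$. If $\|\theta_0-\theta^*\|\le r/2$, an exit requires length at least $r/2$. Markov's inequality gives $\mathbb P(\tau<\infty)\le C\|\theta_0-\theta^*\|$, and taking $C\ge2/r$ covers all other starting points. On $\{\tau=\infty\}$, the length is almost surely finite and $|y_k|=O(p_k)$.

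**Escape.** Write $W=W_1\oplus W_2$, where $W_1$ is the invariant subspace for the eigenvalues of $M$ with negative real part and $W_2$ is the one for the rest. Choose $\mu>0$ and an inner product for which $W_1\perp W_2$ and

$$-(y,My)\ge2\mu|y|^2\ \text{ on }W_1,\qquad -(y,My)\le\mu|y|^2\ \text{ on }W_2.$$

Let $\Pi_1$ project onto $W_1$ along $W_2$. For $y\neq0$ define

$$s(y)=\frac{|\Pi_1y|^2}{|y|^2},\qquad q=(1-s)^2,\qquad \Phi(y)=\log|y|-\frac K\alpha q(y).$$

For fixed $K$, Taylor expansion gives, uniformly on $|y|=1$,

$$\mathbb E\,\Phi(y-\alpha M_Sy)-\Phi(y)=KD_0(y)+\alpha D_1(y)+O(\alpha^2), \tag{3.2}$$

where

$$D_0=Dq(y)[My]\ge4\mu s(1-s)^2,\qquad D_1=-(y,My)-\tfrac K2\,\mathbb E\,D^2q(y)[M_Sy,M_Sy].$$

On $W_1$ the function $q$ vanishes to fourth order, so $D_1\ge2\mu$ there. On $W_2$,

$$D_1=-(y,My)+2K\,\mathbb E|\Pi_1M_Sy|^2.$$

This expectation is positive. To see it, take $0\ne w\in W$ with $\langle w,W_2\rangle=0$. By Assumption 3, $\langle w,M_Sy\rangle=\langle Gw,C_SLy\rangle$ is nonzero with positive probability.

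Fix $K$ so large that $D_1>0$ at all unit vectors of $W_1\cup W_2$. By compactness, $D_1$ has a positive lower bound on a neighborhood of these vectors in the unit sphere, and $D_0$ has one outside it. For small $\alpha$, (3.2) is thus at least some $2\delta>0$. By scaling this holds for all $y\ne0$.

Now fix $\alpha$ and take $r$ small. By (3.1), $y_k$ stays nonzero up to time $\tau$, and $\Phi(y_k)$ has drift at least $\delta$ before $\tau$. Since $\Phi(y_{k\wedge\tau})$ is bounded above by a constant $C$, we get $\delta\,\mathbb E\tau\le C-\Phi(y_0)<\infty$. ∎

Stability is an open condition on $A$. Every attractor constructed below for a stationary chain therefore persists under all sufficiently long finite burn-in periods.

### 3.4 A sharp stability criterion

For a nonzero positive semidefinite $X$ on $V$ with extreme eigenvalues $\lambda_-\le\lambda_+$, set

$$c_X=\frac{2\sqrt{\lambda_-\lambda_+}}{\lambda_++\lambda_-},\qquad t_X=\sqrt{1-c_X^2}=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}.$$

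Thus $c_G=0$ if the ansatz is not expressive. Kantorovich's inequality states that, for real or complex $v$,

$$\langle v,Xv\rangle\ge c_X\|v\|\,\|Xv\|. \tag{3.3}$$

Complex inner products are linear in the second argument. Part (2) below combines the two-factor criterion of Strang and Gustafson [13] with the inertia argument of Ostrowski and Schneider [14]. Part (1) extends the criterion to three factors.

**Theorem 2.**

1. *If $j=0$ and $c_A^2+c_G^2+c_L^2>1$, then $\theta^*$ is stable.*
2. *If $AG+GA\succ0$, then $\theta^*$ is stable for $j=0$ and unstable for $j\ge1$. This applies whenever $c_A^2+c_G^2>1$.*
3. *Both inequalities are sharp. Let $N=3$, let $A$ be arbitrary, and prescribe $c_G\ge0$ and $c_L>0$ with $c_A^2+c_G^2+c_L^2<1$. There are an ansatz and a Hamiltonian $\mathcal H$ with these values for which the ground state is unstable. For $-\mathcal H$, the same state is a stable excited state.*

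*Proof.* (1) Let $Mv=\lambda v$ with $v=Gw\ne0$. Normalize $v$, $Lv$ and $ALv$ to unit vectors $v_1,v_2,v_3$. By (3.3),

$$p=\langle v_1,v_2\rangle\ge c_L>0,\qquad q=\langle v_2,v_3\rangle\ge c_A>0.$$

Since $\langle v,ALv\rangle=\lambda\langle w,Gw\rangle$, the number $\zeta=\langle v_1,v_3\rangle$ is a positive multiple of $\lambda$. Moreover $|\zeta|\ge c_G$. This is trivial for singular $G$, and otherwise follows from (3.3), because $Gv_3$ is a nonzero multiple of $v_1$.

The Gram determinant of $v_1,v_2,v_3$ is nonnegative. Hence

$$2pq\operatorname{Re}\zeta\ \ge\ p^2+q^2+|\zeta|^2-1>0,$$

and $\operatorname{Re}\lambda>0$.

(2) The hypothesis forces $W=V$. For $0\le t\le1$, the operator $B_t=(1-t)I+tGA$ has positive definite symmetric part. If $B_tLv=\mathrm i\omega v$ with $\omega$ real, then $\langle Lv,B_tLv\rangle=\mathrm i\omega\langle Lv,v\rangle$ has zero real part, so $v=0$. No eigenvalue crosses the imaginary axis as $t$ varies. Therefore $M$, like $L$, has $j$ eigenvalues in the left half-plane and the rest in the right half-plane.

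If $c_A^2+c_G^2>1$, then by (3.3) the angle between $Av$ and $Gv$ is at most $\arccos c_A+\arccos c_G<\pi/2$ for every real $v\neq0$. This gives $AG+GA\succ0$.

(3) Identify $V$ with $\mathbb R^2$. For $z\in\mathbb R^2$ put

$$X(z)=I+\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix},$$

which has eigenvalues $1\pm|z|$. The operator $A$ is a positive multiple of some $X(z_A)$ with $|z_A|=t_A$.

The numbers $t_A,t_G,t_L\in[0,1]$ have squares summing to more than $2$, so they satisfy the triangle inequalities. Choose $z_G,z_L$ of lengths $t_G,t_L$ with $z_A+z_G+z_L=0$. Set $G=X(z_G)$ and $L=X(z_L)$. These are realized by an ansatz $\psi e^{J\theta/2}$ with $J$ injective and by (2.1). Then

$$\tfrac12\operatorname{tr}\big(G\,X(z_A)L\big)=1+z_G\cdot z_A+z_A\cdot z_L+z_L\cdot z_G=1-\tfrac12(t_A^2+t_G^2+t_L^2)<0.$$

If $c_G>0$, then $\det M>0$, so both eigenvalues have negative real part. If $c_G=0$, then $W$ is a line and the only eigenvalue of $M$ is $\operatorname{tr}(GAL)<0$. Replacing $\mathcal H$ by $-\mathcal H$ replaces $M$ by $-M$. ∎

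For entropy regularization and variational inference, $c_L=1$. A representable optimum is then stable for every ansatz and every $n\ge2$ in the setting of Lemma 1. For VMC the sample size matters.

**Corollary 1.** *In the setting of Lemma 1, let $n\gamma>2$ and $\epsilon=\eta+1/(n\gamma-1)$. The ground state is stable if $\epsilon^2<c_G^2+c_L^2$, and an excited state is unstable if $\epsilon<c_G$. For a stationary chain and an expressive ansatz, both conclusions hold when*

$$n\gamma>1+\tfrac12\big(\kappa^{1/2}+\kappa^{-1/2}\big). \tag{3.4}$$

*The factor $\frac12$ cannot be decreased.*

*Proof.* With $t=1/(n\gamma-1)$, Lemma 1 bounds the condition number of $A$ by $\frac{1+\eta}{1-\eta}\cdot\frac{1+t}{1-t}$. Hence $t_A\le(\eta+t)/(1+\eta t)\le\epsilon$, and Theorem 2 applies.

For optimality, take three states and uniform $\pi$. Use the Metropolis chain that proposes a uniform state with probability $\gamma$ and otherwise applies a fixed transposition. Its eigenvalues on $V$ are $\pm(1-\gamma)$. Since $nh_n(z)\to(1+z)/(1-z)$ for $|z|<1$,

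$$n\gamma\,t_A\to\frac{2(1-\gamma)}{2-\gamma}\qquad(n\to\infty).$$

Taking $\sqrt\kappa=2/t_A$ gives $c_G<t_A$, so Theorem 2(3) with small $c_L$ yields a stable excited state. In these examples $n\gamma/\sqrt\kappa\to(1-\gamma)/(2-\gamma)$, which approaches $\frac12$ as $\gamma\to0$. ∎

## 4 Converging to saddle points

Theorem 2(3) chooses the Hamiltonian and the ansatz together. We now show that either of them can be prescribed.

### 4.1 A stabilization lemma

The case $\ell=0$ of the next lemma belongs to Ballantine's theory of products of three positive definite matrices [15]. The last step of the proof is due to Fisher and Fuller [16].

**Lemma 2.** *Let $B$ be an invertible, nonsymmetric real $m\times m$ matrix such that $v^{\mathrm T}Bv$ takes both signs. Let $0\le\ell\le m$ satisfy $(-1)^\ell\det B>0$. There is an invertible symmetric $X$ with exactly $\ell$ negative eigenvalues such that all eigenvalues of $XB$ are positive.*

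*Proof.* Write $b(v,w)=v^{\mathrm T}Bw$. Let $\varepsilon_1,\dots,\varepsilon_m$ be any signs whose product is the sign of $\det B$. We claim that, in some basis, the $k$-th leading principal minor of $b$ has sign $\varepsilon_1\cdots\varepsilon_k$ for every $k$. For $m=2$ it suffices to choose a first vector with $b(v,v)$ of sign $\varepsilon_1$.

Let $m\ge3$. We first find $v$ with $b(v,v)=0$ and with $Bv$, $B^{\mathrm T}v$ linearly independent. Suppose there is none. Then the cone $\{b(v,v)=0\}$ is covered by the eigenspaces of $B^{-1}B^{\mathrm T}$. These are proper subspaces, since $B$ is neither symmetric nor antisymmetric.

The cone contains a piece of a smooth hypersurface. So one eigenspace is a hyperplane, and the quadratic form vanishes on an open part of it, hence on all of it. The quadratic form is therefore a product of two linear forms, which are independent because it takes both signs. Both kernels must be eigenspaces. But two distinct hyperplanes intersect nontrivially when $m\ge3$, a contradiction.

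Given such a $v$, let $U_v=\{w:b(v,w)=0\}$. Then $v\in U_v$, and by independence some $w\in U_v$ has $b(w,v)\ne0$. The restriction of $b$ to $U_v$ is thus nonsymmetric. Its quadratic form takes both signs, because

$$b(w+tv,w+tv)=b(w,w)+t\,b(w,v).$$

Both properties persist on $U_{v'}$ for $v'=v+tw$ with $t$ small. Choose the sign of $t$ so that $b(v',v')$ has sign $\varepsilon_1$. The form $b$ is block triangular on $\mathbb Rv'\oplus U_{v'}$, and induction on $U_{v'}$ proves the claim.

Now take exactly $\ell$ of the signs negative. Let $Z$ be the basis matrix, and let $B_k$ be the leading $k\times k$ block of $Z^{\mathrm T}BZ$. We choose numbers $d_k$ of sign $\varepsilon_k$ successively, so that $\operatorname{diag}(d_1,\dots,d_k)B_k$ has distinct positive eigenvalues. At $d_k=0$ its eigenvalues are the previous ones and $0$. For small $d_k$ they remain real and distinct, and the new one is positive because the determinant is.

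Put $D=\operatorname{diag}(d_1,\dots,d_m)$ and $X=ZDZ^{\mathrm T}$. Then $XB$ is similar to $DB_m$. ∎

### 4.2 The parity law

**Theorem 3.** *Fix a Hamiltonian, its $j$-th excited state with $0<j<N-1$, and a sampler.*

1. *If $j$ is odd or $AL=LA$, the state is unstable for every expressive ansatz.*
2. *If $j$ is even and $AL\ne LA$, every expressive ansatz has an invertible linear change of parameters for which the state is stable.*

*For a stationary reversible chain and any $n\ge2$, the condition $AL=LA$ is equivalent to $PL=LP$.*

*Proof.* The operator $B=AL$ is similar to $A^{1/2}LA^{1/2}$. It therefore has $j$ negative and $N-1-j$ positive eigenvalues, and $\langle v,Bv\rangle$ takes both signs.

If $j$ is odd, then $\det(GB)<0$, so $GB$ has a negative eigenvalue. If $AL=LA$, then $B$ is self-adjoint and $GB$ has $j$ negative eigenvalues. In the remaining case, Lemma 2 with $\ell=0$ gives $G'\succ0$ such that $G'B$ has positive spectrum. By Section 2, a linear change of parameters realizes $G'$.

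Finally, $A=I-h_n(P)$ and $P$ have the same eigenspaces, because $h_n$ is strictly increasing. ∎

Unless $P$ is a multiple of the identity on $V$, the self-adjoint operators commuting with it form a proper subspace. Noncommutation is therefore generic. In case (2), $\theta^*$ is a strict saddle of $\mathcal L$, yet by Theorem 1 the state attracts MCMC-SGD for all small stepsizes. One can take $\Psi_\theta=Y\theta$, an expansion of the wavefunction in a suitable basis, which also represents the ground state.

Independent exact samples give $A=(1-1/n)I$, so the trap is caused by autocorrelation. Pooling $b$ independent stationary chains gives $A=I-h_n(P)/b$ and leaves the classification unchanged. The role of parity resembles the Thomson–Tait rule in mechanics, by which gyroscopic forces can stabilize only an even degree of instability [17].

**Remark (complex wavefunctions).** For a complex ansatz with real parameters, $\Psi_\theta\propto\psi e^{u/2}$ with $u\in V\otimes\mathbb C$. The usual estimator is (2.2), with adjoints taken in the real inner product $\operatorname{Re}\mathbb E_\pi[\bar ab]$. The proofs of Theorem 1(1) and Theorem 3(2) apply on this real space, where $L$ has $2j$ negative eigenvalues. Hence every state with $0<j<N-1$ and $AL\ne LA$ attracts for some complex ansatz. This includes the first excited state.

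We next determine how ill-conditioned a trapping ansatz must be. Expressiveness is not assumed. Put $L_W=\Pi_WL|_W$, and let $R=(I+P)(I-P)^{-1}$ on $V$.

**Theorem 4.** *Fix $L$, a stationary reversible chain, and an ansatz with $\dim W=m$. Suppose $L_W$ is invertible with $\ell\ge1$ negative eigenvalues. There are $C_1,C_2>0$ such that the following hold for all large $n$.*

1. *The point $\theta^*$ is unstable after every linear change of parameters with $\kappa\le C_1n^2$. If $\ell$ is odd, this holds without the restriction on $\kappa$.*
2. *If $\ell$ is even, $\ell\le m-2$ and $\Pi_W(RL-LR)|_W\ne0$, then $\theta^*$ is stable after some linear change of parameters with $\kappa\le C_2n^2$.*

*For an expressive ansatz, $\ell=j$ and the last hypothesis is $PL\ne LP$.*

*Proof.* Write $M=GB_n$, with $G$ regarded as a positive definite operator on $W$. By Lemma 1,

$$B_n=L_W-\tfrac1n\Pi_WRL|_W+o(1/n). \tag{4.1}$$

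**Lower bound.** If $\ell$ is odd, then $\det B_n<0$ for large $n$, so $M$ has a negative eigenvalue. In general, put $B^t=(1-t)L_W+tB_n$ for $0\le t\le1$. For large $n$ we have $\|B^t-L_W\|\le C/n$, and the singular values of $B^t$ exceed a fixed $\sigma>0$.

Suppose $GB^tv=\mathrm i\omega v$ with $\omega$ real and $\|v\|=1$. Then $\omega\ne0$. Apply (3.3) on $W$ to $x=B^tv$, using $2\sqrt\kappa/(1+\kappa)\ge\kappa^{-1/2}$:

$$\kappa^{-1/2}\sigma|\omega|\le\langle x,Gx\rangle=|\omega|\,\big|\operatorname{Im}\langle B^tv,v\rangle\big|\le C|\omega|/n.$$

This is impossible if $\kappa<(\sigma n/C)^2$. In that case $M$ has as many eigenvalues in the left half-plane as $GL_W$, namely $\ell$.

**Upper bound.** Choose an $L$-orthogonal basis of $W$ consisting of vectors $e_a^+$ and $e_b^-$ with $\langle e^\pm,Le^\pm\rangle=\pm1$. There are at least two of each kind. Let $\Omega(v,w)=\langle v,(RL-LR)w\rangle$, an antisymmetric form.

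Suppose $\Omega(e_a^+\pm e_b^-,\,e_{a'}^+\pm e_{b'}^-)$ vanished for all $a\ne a'$, $b\ne b'$ and all four choices of signs. Then $\Omega$ would vanish on all pairs of basis vectors, contrary to the hypothesis. After relabeling and changing signs, we may therefore assume $\Omega(w_1,w_2)\ne0$, where

$$w_a=e_a^++e_a^-,\qquad z_a=\tfrac12(e_a^+-e_a^-),\qquad a=1,2.$$

Let $Z_n:\mathbb R^m\to W$ have columns $\sqrt n\,w_1,\ \sqrt n\,w_2,\ z_1/\sqrt n,\ z_2/\sqrt n$, followed by the unused basis vectors. By (4.1),

$$Z_n^*B_nZ_n\longrightarrow B_\infty=\begin{pmatrix}T&I_2\\I_2&0\end{pmatrix}\oplus I_{m-\ell-2}\oplus(-I_{\ell-2}),\qquad T_{ab}=-\langle w_a,RLw_b\rangle.$$

The limit has determinant $1$, and its quadratic form takes both signs. It is nonsymmetric because $T_{21}-T_{12}=\Omega(w_1,w_2)$. Lemma 2 gives $X\succ0$ such that $XB_\infty$ has positive spectrum.

Set $G_n=Z_nXZ_n^*$. Then $G_nB_n$ is similar to $XZ_n^*B_nZ_n$, whose eigenvalues have positive real part for large $n$. Since $\|Z_n\|\,\|Z_n^{-1}\|=O(n)$, the condition number of $G_n$ is $O(n^2)$.

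The final assertion holds because $R$ and $P$ have the same eigenspaces. ∎

### 4.3 Traps for a prescribed ansatz

By Theorem 2(2), the condition $AG+GA\succ0$ makes excited states unstable for all Hamiltonians. Apart from the semidefinite boundary case, it is also necessary.

**Theorem 5.** *Fix an expressive ansatz, a point $\theta^*$ and a sampler such that $AG+GA$ has a negative eigenvalue. For every even $j$ with $2\le j\le N-1$, there is a Hamiltonian for which $\Psi_{\theta^*}$ is the $j$-th excited state and is stable.*

*Proof.* The operator $B=GA$ has positive eigenvalues. So $\det B>0$, and its quadratic form takes a positive value. The form also takes a negative value by hypothesis, and therefore $B$ is not self-adjoint. Lemma 2 gives a self-adjoint $L$ with $j$ negative eigenvalues such that $LB$ has positive spectrum. The operator $M=BL$ is similar to $LB$, and (2.1) provides the Hamiltonian. ∎

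We apply this to the table of log-amplitudes $\Psi_\theta(x)=e^{\theta_x/2}$, $\theta\in\mathbb R^{\mathcal X}$. Define

$$\bar d(t)=\max_{x,x'}\|P^t(x,\cdot)-P^t(x',\cdot)\|_{\rm TV},\qquad T_{\rm mix}=\sum_{t\ge0}\bar d(t).$$

**Corollary 2.** *Consider the table ansatz with a stationary reversible chain.*

1. *If $n>2\sqrt N\,T_{\rm mix}$, then for every Hamiltonian having $\Psi_{\theta^*}$ as a simple eigenstate, $\theta^*$ is stable if $j=0$ and unstable otherwise.*
2. *Let $\mathcal X=\{0,1\}^s$. Let $\pi$ be the product measure under which the first spin is uniform and each other spin equals $1$ with probability $1/s$. Use Glauber dynamics, for which $\gamma=1/s$ and $T_{\rm mix}=O(s\log s)$. Whenever*
$$2s\log(2s)\le n\le\sqrt N/31,$$
*there is a Hamiltonian whose second excited state is $\sqrt\pi$ and is stable.*

*Proof.* For $v\in V$, regard $\xi=J^*v=(\pi(x)v(x))_x$ as a row vector. These are exactly the vectors with zero sum. Reversibility gives $J^*Pv=\xi P$, so

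$$\langle v,GAv\rangle=\|\xi\|_2^2-\xi\,h_n(P)\,\xi^{\mathrm T}. \tag{4.2}$$

(1) Since $\xi$ has zero sum,

$$|\xi P^t\xi^{\mathrm T}|\le\bar d(t)\|\xi\|_1\|\xi\|_\infty\le\bar d(t)\sqrt N\|\xi\|_2^2.$$

The coefficients of $h_n$ lie in $[0,2/n]$. Hence (4.2) is positive for $v\ne0$, and Theorem 2(2) applies.

(2) Write $x=(x_1,x')$ and take

$$\xi(x)=(-1)^{x_1}\big(\mathbf 1_{x'=0}+2^{-(s-1)/2}\big).$$

This vector has zero sum and $\|\xi\|_2^2\le8$. Each Glauber step resamples a uniformly chosen spin. Let $p_t$ be the probability that after $t$ steps exactly the spins $2,\dots,s$ have been resampled.

In $\xi P^t\xi^{\mathrm T}=\sum_x\xi(x)\,\mathbb E_x\xi(X_t)$, condition on the set of resampled spins. The contribution is zero if this set contains the first spin, and nonnegative otherwise. If the set is $\{2,\dots,s\}$, then $X_t'=0$ with probability $(1-1/s)^{s-1}\ge1/e$. Therefore

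$$\xi P^t\xi^{\mathrm T}\ge2^s\,2^{-(s-1)/2}\,p_t/e=\sqrt{2N}\,p_t/e.$$

The first spin is the last to be resampled with probability $1/s$, and then waits $s$ steps on average. Thus $\sum_tp_t=1$. Also $p_t\le(1-1/s)^t$, so $\sum_{t>n/2}p_t\le se^{-n/(2s)}\le\frac12$. The coefficient of $z^t$ in $h_n$ is at least $1/n$ for $t\le n/2$. Consequently

$$\xi\,h_n(P)\,\xi^{\mathrm T}\ge\frac{\sqrt{2N}}{2en}>8.$$

So (4.2) is negative, and Theorem 5 applies. ∎

## 5 Conclusions

With a fixed sample size, the zero-variance alternative in [1] can be a strict saddle to which MCMC-SGD converges linearly. Longer burn-in and smaller stepsizes do not remove such a trap. For an expressive real ansatz, traps occur only at even excited states, and about $\sqrt\kappa/(2\gamma)$ samples per step are sufficient and, in the worst case, necessary to exclude them.

The results are local and concern exactly representable eigenstates without zeros on a finite space. Three questions remain open. (1) How large are the basins of attraction? (2) Can the Hamiltonian in Corollary 2 be chosen with local interactions? (3) Does the classification extend to continuous spaces with nodes, and to chains continued from one iteration to the next?
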